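# Thermodynamic Equivalence of the Generalized and the Standard Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, correlated patterns, free energy, storage capacity, universality

**AMS Subject Classification:** 82C32, 82B44, 60K35

**Abstract**

We study Löwe's generalized Hopfield model, which stores $M\sim\alpha N$ semantically correlated patterns by means of the inverse of their correlation matrix. We assume that quadratic forms of the whitened patterns obey a weak law of large numbers, and prove that the limiting free energy is then that of the standard Hopfield model, at every load and every temperature, including zero.

Under an additional finite energy condition we prove two more results. Mixtures of patterns have exponentially small Gibbs weight. Retrieval valleys of the smoothed overlap landscape, with walls adapted to the correlations, exist for exactly the same loads and temperatures as in the standard model. In particular, for $\alpha\le 1/8$ every pattern has, with high probability, a fixed point with at most 3.5% errors behind an extensive energy barrier. Both assumptions hold for Löwe's Markov chains and for the Ising plus state in any dimension and at any positive temperature.

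## 1 Introduction

The Hopfield model [FP77], [Ho82] stores patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ in the Hamiltonian

$$-\frac N2|m_N(\sigma)|^2,\qquad m_N^\mu(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i^\mu,\qquad \sigma\in\{-1,1\}^N. \tag{1}$$

With independent unbiased patterns we call this the standard model. Amit, Gutfreund and Sompolinsky [AGS87] predicted its phase diagram for $M\sim\alpha N$, including retrieval states up to $\alpha\approx0.138$ at zero temperature. Lower bounds on the storage capacity go back to Newman [N88], with later improvements in [FST01] and [St24]. For the Gibbs measure at small load see [BG98] and [T98].

The free energy at all loads and temperatures was understood only recently. We refer to [BD26] for the existence of the limit and to [CCM26] for Gaussian patterns. Ali, Boursier, Chen, Ho, Issa and Mourrat [ABCHIM26] identify the limit for the standard model and express it through the Gaussian model in an external field.

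Patterns are called semantically correlated if the vectors $\xi_i=(\xi_i^\mu)_{\mu\le M}$ are independent but have dependent coordinates. Recent studies such as [St26] and [CK26] treat correlations within independent blocks of fixed size. For Markov chains, Löwe [Lö99] proposed to replace (1) by

$$H_N(\sigma)=-\frac N2\,m_N(\sigma)\cdot G\,m_N(\sigma),\qquad G=C^{-1},\qquad C_{\mu\nu}=E\,\xi_1^\mu\xi_1^\nu . \tag{2}$$

The couplings $J_{ij}=\xi_i\cdot G\xi_j/N$ are still local. He gave lower bounds on the capacity of orders $N/\log N$ and $N$, suggested that (2) is the proper counterpart of the standard model, and asked about more general sources such as Markov random fields.

Such bounds leave open whether the two models really behave alike. Whitening corrects only second moments, and these do not determine a Hopfield model: with Gaussian patterns there is no retrieval phase [CCM26].

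We show that (2) nevertheless has exactly the free energy of the standard model. The only hypothesis on the source is the concentration of quadratic forms that underlies the Marchenko–Pastur theorem [BZ08], [Y15]. For sources of finite energy we also show that the retrieval region, defined in the spirit of [AGS87], is the same, and that the Gibbs measure does not charge mixtures of patterns. For the standard model this last property is mentioned as an expectation in [ABCHIM26], and we know of no earlier proof that covers all loads and temperatures.

The proof has two parts. First, we cover overlap space by $e^{o(N)}$ cells. On each cell the model reduces to one with Gaussian patterns in a random field, and this field is a linear combination of the true patterns. The replacement scheme follows Montanari and Saeed [MS22], who assume a central limit theorem for linear forms; see [WHLFM25] for a conditional version for random features. Here the required limit theorem is derived from the concentration of quadratic forms.

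Second, we show that among fields with a given second moment, those of constant modulus give a strictly larger free energy than all others. A single pattern produces such a field, whatever the correlations are.

Section 2 states the assumptions and results, and Section 3 proves them.

## 2 The Model and Statement of the Results

Let $M/N\to\alpha\in(0,\infty)$. Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi\in\{-1,1\}^M$, whose law may depend on $N$ and whose matrix $C$ is invertible. The Gibbs measure of (2) at inverse temperature $\beta$ is denoted by $\varrho$. We write w.h.p. for "with probability tending to one".

Put $x_i=G^{1/2}\xi_i$ and $x=G^{1/2}\xi$, so that $E\,xx^T=\mathrm{Id}$. Then

$$H_N(\sigma)=-\frac N2|z_N(\sigma)|^2,\qquad z_N(\sigma)=\frac1N\sum_i\sigma_ix_i .$$

We use the following two conditions.

**(Q)** $\ \omega_N:=\sup_A\frac1M E\,|x\cdot Ax-\operatorname{tr}A|\to0$, where $A$ ranges over the symmetric matrices of operator norm at most one.

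**(E)** There is $p_0>0$, independent of $N$, such that $P(\xi^\nu=s\mid \xi^\mu,\mu\ne\nu)\ge p_0$ for all $\nu$ and $s=\pm1$.

**Proposition 2.1**

1. *The stationary symmetric Markov chain that keeps its sign with probability $p$ satisfies (Q) whenever $Mp(1-p)\to\infty$. For fixed $p\in(0,1)$ it also satisfies (E).*
2. *Let a $\pm1$-valued field on $\mathbb Z^d$ be a factor of an i.i.d. field and satisfy (E). Then its restrictions to arbitrary sets of $M$ sites satisfy (Q) and (E).*

The plus state of the nearest neighbour Ising ferromagnet is such a factor at every positive temperature [HJL02], including the critical one. So neither unbiasedness nor summable correlations are required.

Our results are expressed through one function that does not involve the source. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^M$. Independently of them, let $h_1,\dots,h_N$ be i.i.d. with law $\lambda$. Set

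$$F_N(\lambda)=\frac1{\beta N}E\log 2^{-N}\sum_\sigma\exp\Big(\frac{\beta}{2N}\Big|\sum_i\sigma_ig_i\Big|^2+\beta\sum_ih_i\sigma_i\Big),$$

$$\Theta(r)=\lim_{N\to\infty}F_N(\delta_r)-\frac{r^2}2,\qquad r\ge0 . \tag{3}$$

For $\beta=\infty$, free energies are understood as their limits as $\beta\to\infty$ at fixed $N$. These differ from the values at $\beta$ by at most $\beta^{-1}\log2$.

The limit in (3) exists by [ABCHIM26] and depends only on $\alpha$ and $\beta$. The convergence is locally uniform, since $F_N(\delta_r)$ is 1-Lipschitz in $r$. We use nothing else from that paper. Without it, our results hold along every subsequence on which (3) converges.

The free energy of the generalized model, with a field $b\ge0$ along the pattern $\xi^\nu$, is

$$f_N^\nu(b)=\frac1{\beta N}\log2^{-N}\sum_\sigma\exp\big(-\beta H_N(\sigma)+\beta Nb\,m_N^\nu(\sigma)\big).$$

**Theorem 2.2** *Assume (Q). For every $\beta\in(0,\infty]$ and $b\ge0$,*

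$$\max_{\nu\le M}\Big|f_N^\nu(b)-\max_{r\ge0}\Big(\Theta(r)+br-\frac{b^2}2\Big)\Big|\to0\quad\text{in probability}.$$

*In particular, the limiting free energy and ground state energy are those of the standard model.*

To describe the states, let $u_\nu$ and $\tilde u_\nu$ be the $\nu$-th columns of $C^{1/2}$ and $G^{1/2}$. Then $|u_\nu|=1$, $u_\nu\cdot x=\xi^\nu$ and $u_\nu\cdot\tilde u_\mu=\delta_{\mu\nu}$. For $z\in\mathbb R^M$ write

$$m^\mu(z)=z\cdot u_\mu,\qquad \tilde m^\mu(z)=z\cdot\tilde u_\mu .$$

At $z=z_N(\sigma)$ these are the coordinates of $m_N(\sigma)$ and $Gm_N(\sigma)$. A noisy copy of $\xi^\nu$ has, on average, $m^\mu=rC_{\mu\nu}$ and $\tilde m^\mu=r\delta_{\mu\nu}$ for some $r$. We therefore call $z$ a *$\delta$-mixture* if, for some $\nu$,

$$|\tilde m^\nu|\ge\delta\qquad\text{and}\qquad\max\Big(\max_{\mu\ne\nu}|\tilde m^\mu|,\ \max_\mu|m^\mu-\tilde m^\nu C_{\mu\nu}|\Big)\ge\delta .$$

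In the standard model this says that two overlaps have modulus at least $\delta$.

**Theorem 2.3** *Assume (Q) and (E), and let $\delta>0$. For every $\beta<\infty$ there is $c>0$ such that w.h.p.*

$$\varrho\big(z_N(\sigma)\text{ is a }\delta\text{-mixture}\big)\le e^{-cN}.$$

*There is also $c>0$ such that w.h.p. every such $\sigma$ has $H_N(\sigma)\ge\min H_N+cN$.*

Storage also involves metastable states. As in [AGS87] and [BG98], we study them in the Hubbard–Stratonovich landscape on overlap space. Let $\gamma$ be the centered Gaussian measure with covariance $\mathrm{Id}/(\beta N)$. For $A\subset\mathbb R^M$ put

$$\mathcal I(A)=\frac1{\beta N}\log2^{-N}\sum_\sigma e^{-\beta H_N(\sigma)}\,\gamma\big(A-z_N(\sigma)\big)\qquad(\beta<\infty),$$

$$\mathcal I(A)=\sup_{z\in A}\max_\sigma\Big(-\frac{H_N(\sigma)}N-\frac12|z-z_N(\sigma)|^2\Big)\qquad(\beta=\infty).$$

A Hamming ball of fixed radius may contain many correlated patterns. We use instead the function $\kappa^\nu=\min(m^\nu,\tilde m^\nu)$, and for $r_0,\delta>0$ we define a valley and its wall by

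$$\mathcal K_\nu=\{\kappa^\nu\ge r_0\},\qquad \mathcal W_\nu(\delta)=\{|\kappa^\nu-r_0|\le\delta\}.$$

In the standard model these correspond to a Hamming ball and a shell around its boundary. We say that $\xi^\nu$ is *$(r_0,\delta)$-stored* if

$$\mathcal I(\mathcal W_\nu(\delta))\le\mathcal I(\mathcal K_\nu)-\delta . \tag{4}$$

**Theorem 2.4** *Assume (Q) and (E). Let $\beta\in(0,\infty]$, $r_0>0$ and $\Theta^*=\max_{r\ge r_0}\Theta(r)$.*

1. *If $\Theta(r_0)<\Theta^*$, there is $\delta>0$ such that w.h.p. all patterns are $(r_0,\delta)$-stored. Moreover $\max_\nu|\mathcal I(\mathcal K_\nu)-\Theta^*|\to0$ in probability.*
2. *If $\Theta(r_0)=\Theta^*$, then for every $\delta>0$ w.h.p. no pattern is $(r_0,\delta)$-stored.*
3. *The first alternative holds for $\beta=\infty$, $\alpha\le1/8$ and $r_0=0.93$.*

Thus the set of triples $(\alpha,\beta,r_0)$ for which storage occurs is the same for all these sources, and it is that of the standard model. The height $\delta$ may depend on $p_0$. Condition (4) yields barriers for the spins themselves.

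**Proposition 2.5** *Assume (E), let $N$ be large, and let $\xi^\nu$ be $(r_0,\delta)$-stored. If $\beta<\infty$, then*

$$\varrho\big(z_N\in\mathcal W_\nu(\delta/2)\big)\le4e^{-\beta\delta N}\varrho\big(z_N\in\mathcal K_\nu\big).$$

*If $\beta=\infty$, the dynamics $\sigma_i\mapsto\operatorname{sgn}\sum_jJ_{ij}\sigma_j$ has a fixed point $\sigma^\nu$ with $\kappa^\nu(z_N(\sigma^\nu))>r_0$, and $H_N(\sigma)\ge H_N(\sigma^\nu)+\delta N$ whenever $z_N(\sigma)\in\mathcal W_\nu(\delta)$.*

Under (Q) we have $\max_i|x_i|=o(N)$ in probability, so single spin flips cannot jump over the wall.

## 3 Proofs

We first reduce the model to a Gaussian one on each cell (Proposition 3.4), then compare different fields (Proposition 3.6), and finally deduce the theorems. The letter $K$ denotes constants independent of $N$, and $B_R$ is the Euclidean ball of radius $R$ about the origin.

Let $\phi(t)=\beta^{-1}\log\cosh\beta t$, with $\phi(t)=|t|$ for $\beta=\infty$. Write

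$$\mathcal I[f;A]=\frac1{\beta N}\log\int_Ae^{\beta Nf}d\gamma\quad(\beta<\infty),\qquad \mathcal I[f;A]=\sup_{z\in A}\Big(f(z)-\frac{|z|^2}2\Big)\quad(\beta=\infty).$$

With $S(z)=\frac1N\sum_i\phi(z\cdot x_i)$ and $S^g(w)=\frac1N\sum_i\phi(h_i+w\cdot g_i)$, completing the square gives

$$\mathcal I(A)=\mathcal I[S;A],\qquad f_N^\nu(b)=\mathcal I[S+bm^\nu;\mathbb R^M]-\frac{b^2}2,\qquad F_N(\lambda)=E\,\mathcal I[S^g;\mathbb R^M]. \tag{5}$$

If $f$ is $K$-Lipschitz and $R\ge8K$, then

$$\mathcal I[f;B_R^c]\le f(0)-\frac{R^2}8+\frac M{\beta N},\qquad \mathcal I[f;\mathbb R^M]\ge f(0)-K\sqrt{\frac M{\beta N}} . \tag{6}$$

The first bound uses $K|z|\le|z|^2/4-R^2/8$ outside $B_R$. The second is Jensen's inequality.

The first lemma says that $e^{o(N)}$ test vectors detect all deviations of $x$ from a Gaussian vector. The idea of covering the range of a gradient comes from [CD16]. The packing argument is modelled on the proof of the dual Sudakov inequality in [LT91].

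**Lemma 3.1** *Assume (Q) and let $\Psi(z)=Ee^{iz\cdot x}$. There are sets $\mathcal N$ of unit vectors, with $\log|\mathcal N|=o(N)$ and containing all $u_\nu$ and $\tilde u_\nu/|\tilde u_\nu|$, that have the following property. Put $\|w\|_*=\max_{a\in\mathcal N}|a\cdot w|$. For each fixed $R$, uniformly in $v,w\in B_R$,*

$$\big|\Psi(v+w)-\Psi(v)e^{-v\cdot w-|w|^2/2}\big|\le K_R\|w\|_*+o(1). \tag{7}$$

**Proof:** The gradient of $e^{|z|^2/2}\Psi(z)$ is $e^{|z|^2/2}\Gamma(z)$, where

$$\Gamma(z)=E\big[(ix+z)e^{iz\cdot x}\big].$$

Bessel's inequality gives $|E[xY]|\le\|Y\|_2$ for every complex random variable $Y$. In particular $|\Gamma(z)|\le1+|z|$.

If $Y$ is real and $|Y|\le1$, the matrix $A=E[(xx^T-\mathrm{Id})Y]$ has norm at most 2. Hence

$$\|A\|_{HS}^2=E\big[(x\cdot Ax-\operatorname{tr}A)Y\big]\le2M\omega_N .$$

The Jacobian of $\Gamma$ is $E[(\mathrm{Id}-xx^T)e^{iz\cdot x}]+z\,E[ix^Te^{iz\cdot x}]$. Its squared Hilbert–Schmidt norm is therefore at most $8M\omega_N+2|z|^2$.

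Fix $R$ and $L$. Let $z\in B_R$ and let $y$ have law $\gamma_z=N(z,L^2\,\mathrm{Id}/M)$. The Gaussian Poincaré inequality gives

$$E|\Gamma(y)-E\Gamma(y)|^2\le\frac{L^2}M\big(8M\omega_N+2R^2+2L^2\big)\to0 .$$

Integrating over $y$ first, we find

$$E\Gamma(y)=E\Big[\big(i(1+L^2/M)x+z\big)e^{iz\cdot x}e^{-L^2|x|^2/2M}\Big].$$

By (Q), $e^{-L^2|x|^2/2M}\to e^{-L^2/2}$ in mean square. Bessel's inequality then gives $|e^{L^2/2}E\Gamma(y)-\Gamma(z)|\to0$, uniformly on $B_R$. So for every $\varepsilon>0$ and large $N$, the set

$$A_z=\{y:|e^{L^2/2}\Gamma(y)-\Gamma(z)|\le\varepsilon/2\}$$

has $\gamma_z(A_z)\ge1/2$ for all $z\in B_R$. By Cauchy–Schwarz,

$$\tfrac14\le\gamma_0(A_z)\int(d\gamma_z/d\gamma_0)^2d\gamma_0\le\gamma_0(A_z)\,e^{MR^2/L^2}.$$

The sets $A_z$ and $A_{z'}$ are disjoint when $|\Gamma(z)-\Gamma(z')|>\varepsilon$. Thus $\Gamma(B_R)$ has an $\varepsilon$-net with at most $4e^{MR^2/L^2}$ points.

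Since $L$ was arbitrary, we can choose $k=k(N)\to\infty$ so slowly that $\Gamma(B_k)$ has a $1/k$-net with at most $e^{M/k}$ points. Let $\mathcal N$ consist of the normalized nonzero real and imaginary parts of these points, together with the $2M$ prescribed vectors. For $z\in B_{2R}$, $w\in B_R$ and large $N$,

$$|\Gamma(z)\cdot w|\le(2R+2)\|w\|_*+R/k .$$

Integrating the gradient of $e^{|z|^2/2}\Psi(z)$ from $v$ to $v+w$ gives (7). □

Given $R\ge1$, $\varepsilon\in(0,1)$ and $v\in B_R$, define

$$D(v)=\{w\in B_{2R}:\ \|w\|_*\le\varepsilon,\ |v\cdot w|\le\varepsilon\}.$$

We call $v+D(v)$ the *cell* of $v$. The next lemma is an energy increment argument as in [FK99].

**Lemma 3.2** *For fixed $R$ and $\varepsilon$, the ball $B_R$ is covered by $e^{o(N)}$ deterministic cells.*

**Proof:** Let $z\in B_R$ and start with the subspace $V=\{0\}$. As long as some $a\in\mathcal N$ has $|a\cdot(z-P_Vz)|>\varepsilon/2$, adjoin it to $V$. Each step increases $|P_Vz|^2$ by at least $\varepsilon^2/4$. So there are at most $4R^2/\varepsilon^2$ steps, and only $e^{o(N)}$ subspaces can occur.

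For each of them fix an $\varepsilon/(2R)$-net of $V\cap B_R$ of bounded size. If $v$ is the net point closest to $P_Vz$, then $z-v\in D(v)$. □

Since we assume no moments beyond the second, we need a truncation. Put

$$\Lambda_T=\sup_{z\in B_1}\frac1N\sum_i(|z\cdot x_i|-T)_+,\qquad \Lambda=\Lambda_0,\qquad K_0=2+2\sqrt\alpha .$$

The function $S$ is $\Lambda$-Lipschitz. We write $\Lambda^g$ for the analogue of $\Lambda$ formed with the $g_i$. The next lemma applies to these vectors as well.

**Lemma 3.3** *Under (Q), $\lim_{T\to\infty}\limsup_NP(\Lambda_T>\eta)=0$ for every $\eta>0$, and $\Lambda\le K_0$ w.h.p.*

**Proof:** Let $\chi$ be 1-Lipschitz with $\chi(0)=0$, and let $V$ be a subspace. Symmetrization and contraction [LT91] give

$$E\sup_{z\in V\cap B_1}\sum_{i\le n}\chi(z\cdot x_i)\le n\sup_{z\in B_1}E\chi(z\cdot x)+2\sqrt{n\dim V}. \tag{8}$$

In particular $E\Lambda\le1+2\sqrt{M/N}$.

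Let $s\in\{0,\pm1\}^N$ range over the vectors with at most $\delta N$ nonzero entries. Put $X_Is=\sum_{i\in I}s_ix_i$ and $W=\frac1N\max_s|\sum_is_ix_i|$. Averaging over all $I\subset\{1,\dots,N\}$, we have

$$\Big|\sum_is_ix_i\Big|^2=\sum_is_i^2|x_i|^2+4\operatorname{avg}_I\,X_Is\cdot X_{I^c}s .$$

The maximum of the first term has mean at most $(\delta+\omega_N)NM$.

For fixed $I$, let $\Pi$ project onto the eigenvectors of $\sum_{i\in I}x_ix_i^T$ with eigenvalues above $\delta^{-1/2}N$. Then $E\operatorname{rank}\Pi\le\delta^{1/2}M$ and $|(\mathrm{Id}-\Pi)X_Is|\le\delta^{1/4}N$. Both $|X_Is|$ and $|X_{I^c}s|$ are at most $N\Lambda$, so

$$X_Is\cdot X_{I^c}s\le N^2\Lambda(\delta^{1/4}+Y_I),\qquad Y_I=\frac1N\max_s|\Pi X_{I^c}s| .$$

The projection $\Pi$ is independent of $(x_i)_{i\notin I}$. Apply (8) on its range with $\chi(t)=(|t|-\delta^{-1/2})_+\le\delta^{1/2}t^2$. This gives

$$EY_I\le2\delta^{1/2}+2\delta^{1/4}\sqrt{M/N}.$$

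By Cauchy–Schwarz, $EW\le K\delta^{1/8}+o(1)$.

If $\Lambda\le\delta T$, then for each $z\in B_1$ at most $\delta N$ indices have $|z\cdot x_i|>T$, and so $\Lambda_T\le W$. Therefore $P(\Lambda_T>\eta)\le EW/\eta+E\Lambda/(\delta T)$, which proves the first claim.

Finally, $\Lambda\le\Lambda_T+\sup_{z\in B_1}\frac1N\sum_i\min(|z\cdot x_i|,T)$. The last supremum has mean at most $1+2\sqrt{M/N}$ and variance $O(T^2/N)$. This proves the second claim. □

From now on $R$ is so large that, for $K=K_0$ and large $N$, the first bound in (6) lies at least 1 below the second. Let $\lambda_v$ be the law of $v\cdot x$. Its second moment is $|v|^2$.

**Proposition 3.4** *Assume (Q), and let $\beta\in(0,\infty]$ and $\eta>0$. For all sufficiently small $\varepsilon$, and all deterministic sets $\mathcal V\subset B_R$ with $\log|\mathcal V|=o(N)$,*

$$\limsup_NP\Big(\max_{v\in\mathcal V}\Big|\mathcal I(v+D(v))-F_N(\lambda_v)+\frac{|v|^2}2\Big|>\eta\Big)\le\eta .$$

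**Proof:** Let $\phi_T(t)=\phi(\min(|t|,T))$. Replacing $\phi$ by $\phi_T$ changes $S$ on $B_{3R}$ by at most $3R\Lambda_{T/3R}$. By Lemma 3.3 this is negligible for large $T$. After the replacement, $\mathcal I(v+D(v))+|v|^2/2$ is within $\varepsilon$ of

$$A_v=\mathcal I\Big[w\mapsto\frac1N\sum_i\phi_T(v\cdot x_i+w\cdot x_i);\,D(v)\Big].$$

Changing one $x_i$ changes $A_v$ by at most $T/N$. The bounded differences inequality and a union bound show that $\max_{v\in\mathcal V}|A_v-EA_v|\to0$ in probability. It remains to compute $EA_v$.

*Step 1: Gaussian replacement.* Define $A_v^g$ like $A_v$, with $w\cdot g_i$ in place of $w\cdot x_i$. We claim that

$$\lim_{\varepsilon\to0}\limsup_N\sup_{v\in B_R}|EA_v-EA_v^g|=0 . \tag{9}$$

It suffices to prove the corresponding statement for

$$\frac1{\tau N}E\log\int\exp\Big(\tau\sum_i\phi_T(v\cdot x_i+w\cdot x_i)\Big)\pi(dw),$$

for each fixed $\tau>0$, uniformly over nonzero finite measures $\pi$ on $D(v)$. Indeed, for $\beta<\infty$ take $\tau=\beta$ and $\pi=\gamma|_{D(v)}$. For $\beta=\infty$ give weight $e^{-\tau N|w|^2/2}$ to each point of a minimal $\delta$-net of $D(v)$. The resulting error is at most $K\delta+\frac M{\tau N}\log(1+4R/\delta)$, for both models and for all $\varepsilon$.

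Replace the terms $w\cdot x_i$ by $w\cdot g_i$ one at a time, and put $k=e^{\tau\phi_T}$. Conditionally on the other indices, one replacement changes the expected logarithm by

$$E\log\int k(v\cdot x+w\cdot g)\,\pi'(dw)-E\log\int k(v\cdot x+w\cdot x)\,\pi'(dw),$$

where $\pi'$ is a probability measure on $D(v)$ independent of $(x,g)$. Approximate the logarithm uniformly on $[1,e^{\tau T}]$ by a polynomial. We are left with comparing the expectations of a fixed bounded continuous function of the vectors

$$(v\cdot x,\,w_1\cdot x,\dots,w_n\cdot x)\qquad\text{and}\qquad(v\cdot x,\,w_1\cdot g,\dots,w_n\cdot g),$$

where $n$ is fixed and $w_1,\dots,w_n\in D(v)$.

Both families of vectors are tight. Their characteristic functions are $\Psi(t_0v+w)$ and $\Psi(t_0v)e^{-|w|^2/2}$, with $w=\sum_lt_lw_l$. By (7), the difference tends to zero along every sequence with $N\to\infty$ and $\varepsilon\to0$. This proves (9).

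*Step 2: removal of the constraints.* Put $h_i=v\cdot x_i$. Since $0\le\phi(t)-\phi_T(t)\le t^2/T$, the usual bound on the norm of a Gaussian matrix gives

$$E\big|A_v^g-\mathcal I[S^g;D(v)]\big|\le K/T .$$

Suppose that $\Lambda^g\le K_0$. By (6), the probability measure proportional to $e^{\beta NS^g}d\gamma$ gives mass $1-o(1)$ to $B_R$. For $\beta=\infty$, a maximizer of $S^g(w)-|w|^2/2$ lies in $B_R$.

Now apply an independent Haar rotation $O$ to all the $g_i$. This preserves their law and rotates the measure, or the maximizer, by $O$. For $w\in B_R$,

$$P(Ow\notin D(v))\le2(|\mathcal N|+1)e^{-M\varepsilon^2/2R^4}\to0 .$$

Hence $\mathcal I[S^g;\mathbb R^M]-\mathcal I[S^g;D(v)]\to0$ in probability, uniformly in $v$.

The same argument gives $\gamma(D(v))\to1$ when $\beta<\infty$. So for every $\beta$ the difference lies between $0$ and $K(1+\Lambda^g)^2$, and it also tends to zero in mean. By (5),

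$$|EA_v^g-F_N(\lambda_v)|\le K/T+o(1).$$

Choosing first $T$ and then $\varepsilon$ completes the proof. □

We turn to the dependence on the field. For a law $\lambda$ put

$$\rho^2=\int h^2d\lambda,\qquad \Delta(\lambda)=\int|h^2-\rho^2|\,d\lambda .$$

The key fact is that solutions of the Parisi equation are strictly concave in $h^2$, with a bound that survives as $\beta\to\infty$.

**Lemma 3.5** *Let $\beta<\infty$, let $\zeta\ge0$ be a step function on $[0,t^2]$, and let $\Phi(s,h)$ solve*

$$\partial_s\Phi=\tfrac12\big(\Phi''+\zeta(s)\Phi'^2\big),\qquad\Phi(0,\cdot)=\phi .$$

*There is an absolute constant $c_0>0$ such that $\psi=\Phi(t^2,\cdot)$ satisfies, for every $\lambda$ with finite second moment,*

$$\int\psi\,d\lambda\le\psi(\rho)-\frac{c_0\,\Delta(\lambda)^2}{(\beta^{-1}+\rho+t+\psi(0))^3}. \tag{10}$$

**Proof:** On an interval where $\zeta$ is constant, the solution is given by

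$$\Phi(s+s',h)=\zeta^{-1}\log E\exp\big(\zeta\Phi(s,h+\sqrt{s'}Z)\big),$$

with $Z$ standard normal and a plain expectation if $\zeta=0$. Hence $\Phi$ is nonnegative, even and convex in $h$, with $|\Phi'|\le1$ and bounded higher derivatives. Comparison with the initial condition $h-\beta^{-1}\log2$ gives

$$\int_0^{t^2}\zeta\,ds\le2\psi(0)+2\beta^{-1}\log2 . \tag{11}$$

The functions $U=\Phi'/h\ge0$ and $V=-U'/h$ are smooth, even and bounded, with bounded derivatives in $h$. Differentiating the equation and using $\Phi''=U-h^2V$, we obtain

$$\partial_sV=\tfrac12V''+\frac2hV'+\zeta\Phi'V'+\zeta(3U+\Phi'')V .$$

The first two terms are half the radial Laplacian in $\mathbb R^5$. The third comes from the vector field $\zeta U(s,|y|)y$, which is Lipschitz and has norm at most $\zeta$. The coefficient of $V$ is bounded and nonnegative. Moreover

$$V(0,h)=\frac{\tanh\beta h-\beta h\cosh^{-2}\beta h}{h^3}\ge\frac{c}{(\beta^{-1}+|h|)^3},$$

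because $y^{-3}(\tanh y-y\cosh^{-2}y)$ is positive, tends to $2/3$ at zero and is asymptotic to $y^{-3}$ at infinity.

The Feynman–Kac formula now gives $V(t^2,h)\ge EV(0,|Y|)$. Here $Y$ is the endpoint of a diffusion in $\mathbb R^5$, and $E|Y|\le|h|+\sqrt5\,t+\int\zeta$. By Jensen's inequality and (11),

$$V(t^2,h)\ge c'\big(\beta^{-1}+|h|+t+\psi(0)\big)^{-3}.$$

The function $\chi(y)=\psi(\sqrt y)$ has $\chi''(h^2)=-V(t^2,h)/4$. Consequently

$$\psi(h)\le\psi(\rho)+\chi'(\rho^2)(h^2-\rho^2)-\tfrac18(\rho^2-h^2)_+^2\min_{[0,\rho]}V(t^2,\cdot).$$

Integrate against $\lambda$, and use $\int(\rho^2-h^2)_+d\lambda=\Delta(\lambda)/2$ together with Jensen's inequality. □

To apply this lemma we need two results from [Pa13]. They concern random probability measures on a unit sphere. Let $R_{l,l'}$ be the scalar products of independent samples from such a measure, and let $\langle\cdot\rangle$ denote the average over the samples. The Ghirlanda–Guerra identities are

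$$E\langle fR_{1,n+1}^k\rangle=\frac1nE\langle f\rangle E\langle R_{1,2}^k\rangle+\frac1n\sum_{l=2}^nE\langle fR_{1,l}^k\rangle,$$

for $n\ge2$, $k\ge1$ and monomials $f$ in $(R_{l,l'})_{l,l'\le n}$.

**(P1)** Let $Y_k$ be independent centered Gaussian fields with covariance $(y\cdot y')^k$. Add $N^{1/3}\sum_k2^{-k}a_kY_k(y)$ to the exponent of an independent random Gibbs measure. Suppose that the logarithm of the resulting partition function has standard deviation $O(\sqrt N)$, uniformly in $a\in[0,3]^{\mathbb N}$. Then the absolute error in each identity tends to zero on average over $a$ uniform in $[1,2]^{\mathbb N}$. This is [Pa13, Theorem 3.2]. It is written there for the cube, but the proof uses only that all configurations have the same length.

**(P2)** Suppose that measures $\pi_N$ satisfy the identities asymptotically and that $t_N\to t$. Then every locally uniform limit point of the functions

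$$h\mapsto\beta^{-1}E\log\int\cosh\beta(h+t_N\,y\cdot g)\,\pi_N(dy)$$

is a locally uniform limit of functions $\psi$ as in Lemma 3.5. Indeed, by ultrametricity and positivity, each limit of the overlap array is approximated by Ruelle probability cascades [Pa13, Theorems 2.13–2.17]. The functional is continuous in the law of the array, and on a cascade it is given by the Parisi recursion [Pa13, Theorems 1.3 and 2.9].

**Proposition 3.6** *For $\beta\in(0,\infty]$ and fixed $R$ there is $c>0$ such that, uniformly over laws $\lambda$ with $\rho\le R$,*

$$F_N(\lambda)\le F_N(\delta_\rho)-c\,\Delta(\lambda)^2+o(1).$$

**Proof:** We treat $\beta<\infty$ and obtain a constant that depends only on $\alpha$, $R$ and $\min(\beta,1)$. The case $\beta=\infty$ then follows by letting $\beta\to\infty$.

With $dy$ the uniform probability measure on the unit sphere, let

$$\Xi(t,\lambda)=\frac1{\beta N}\log\int\prod_i\cosh\beta(h_i+t\,y\cdot g_i)\,dy .$$

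This is $\Lambda^g$-Lipschitz in $t$. By the Efron–Stein and Poincaré inequalities its variance is at most $(\rho^2+t^2)/N$. Using (6) as in Step 2 above, we get

$$F_N(\lambda)=\mathcal I\big[w\mapsto E\,\Xi(|w|,\lambda);\,B_{R'}\big]+o(1),$$

where $R'$ depends only on $\alpha$ and $\min(\beta,1)$. It is therefore enough to prove the inequality for $E\,\Xi$, along arbitrary sequences $t=t_N\le R'$ and $\lambda=\lambda_N$.

Add the perturbation from (P1), which changes $E\,\Xi$ by $O(N^{-1/3})$. Let $\pi_{i,a}$ be the Gibbs measure on the sphere with fields $\rho$ at the sites $j<i$, with fields $h_j$ at the sites $j>i$, and without site $i$. For fixed $a$ put

$$\psi_{i,a}(h)=\beta^{-1}E\log\int\cosh\beta(h+t\,y\cdot g_i)\,\pi_{i,a}(dy).$$

Changing the fields one at a time gives

$$E\,\Xi(t,\lambda)-E\,\Xi(t,\delta_\rho)=\frac1N\sum_iE_a\Big[\int\psi_{i,a}\,d\lambda-\psi_{i,a}(\rho)\Big]+o(1). \tag{12}$$

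Let $d_{i,a}\ge0$ be the amount by which $\psi_{i,a}$ violates (10). It is uniformly bounded, and we claim that $\max_iE_ad_{i,a}\to0$.

Suppose not. The variance bound above also holds with the perturbation, so (P1) applies. Along a subsequence we can then choose $i_N$ and $a_N$ such that $d_{i_N,a_N}$ stays away from zero while all of the countably many identities hold asymptotically. The functions $\psi_{i_N,a_N}$ are 1-Lipschitz and bounded at zero, and the laws $\lambda_N$ have bounded second moments. Along a further subsequence, (P2) and Lemma 3.5 therefore give $d_{i_N,a_N}\to0$. This contradiction proves the claim.

It remains to bound $\psi_{i,a}(0)$ independently of $\beta$. Let $\langle\cdot\rangle_i$ be the Gibbs average after site $i$ has been restored with field $\rho$. By Jensen's inequality and the symmetry among the sites $j\le i$,

$$\psi_{i,a}(\rho)\le E\big\langle\phi(\rho+t\,y\cdot g_i)\big\rangle_i=\frac1i\sum_{j\le i}E\big\langle\phi(\rho+t\,y\cdot g_j)\big\rangle_i\le\rho+\frac Ni\,t\,E\Lambda^g .$$

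Thus $\psi_{i,a}(0)\le2R+2R'K_0$ for $i\ge N/2$. These terms of (12) are at most $-c\,\Delta(\lambda)^2+o(1)$, and the remaining terms are at most $o(1)$. □

We now combine Propositions 3.4 and 3.6. Fix a large $R$ and $\eta>0$, and take $\varepsilon\le\eta$ small. Let $\mathcal V$ consist of the centers from Lemma 3.2 and the points $ru_\nu$, $\nu\le M$, for finitely many prescribed $r\in[0,R]$. For large $N$, with probability at least $1-2\eta$, we have $\Lambda\le K_0$ and

$$\mathcal I(v+D(v))\le\Theta(|v|)-c\,\Delta(\lambda_v)^2+2\eta\qquad\text{for all }v\in\mathcal V, \tag{13}$$

$$\mathcal I(ru_\nu+D(ru_\nu))\ge\Theta(r)-2\eta\qquad\text{for all }\nu\text{ and all prescribed }r. \tag{14}$$

For (14), note that $ru_\nu\cdot x=\pm r$, and that the signs of the fields can be absorbed into $\sigma_i$ and $g_i$. Hence $F_N(\lambda_{ru_\nu})=F_N(\delta_r)$.

Since $|\mathcal V|=e^{o(N)}$, the value $\mathcal I(A\cap B_R)$ exceeds the largest value of $\mathcal I$ on a cell meeting $A$ by at most $o(1)$. By (6), $\mathcal I(B_R^c)$ lies below any given constant once $R$ is large. In the following proofs $R$ is chosen first, so that $B_R^c$ can be ignored, and $\eta$ is chosen last.

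**Proof of Theorem 2.2:** We use (5), and (6) with $K=K_0+b$. On the cell of $v$ we have $m^\nu\le|v|+\varepsilon$ for all $\nu$. So (13) gives

$$f_N^\nu(b)+\frac{b^2}2\le\max_{r\ge0}\big(\Theta(r)+br\big)+(3+b)\eta .$$

Let $r$ attain this maximum. On the cell of $ru_\nu$ we have $m^\nu\ge r-\varepsilon$, and (14) gives the matching lower bound. Let $\eta\to0$. The last assertion follows because independent unbiased patterns satisfy (Q). □

For the other two theorems we need to know that $\Delta(\lambda_v)$ is small only near a pattern.

**Lemma 3.7** *Assume (E) and put $\ell=(2p_0)^{-1/2}\ge1$. Then $|\tilde u_\nu|\le\ell$. If $a=\tilde m^\nu(v)\ne0$, then*

$$\big|v-\operatorname{sgn}(a)|v|u_\nu\big|^2\le\Big(2+\frac{|v|}{p_0|a|}\Big)\Delta(\lambda_v).$$

**Proof:** We have $v\cdot x=a\xi^\nu+Y$, where $Y$ is a linear combination of the other coordinates of $\xi$. Conditioning on these coordinates gives $|v|^2\ge4p_0(1-p_0)a^2\ge2p_0a^2$. The choice $v=\tilde u_\nu$ yields the first claim.

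For the second we may assume $a>0$, and we write $\Delta=\Delta(\lambda_v)$. Conditionally, $(v\cdot x)^2$ takes the values $(Y\pm a)^2$, each with probability at least $p_0$. Hence $\Delta\ge4p_0a\,E|Y|$. Also

$$\Delta\ge|v|\big(|v|-E|v\cdot x|\big)\ge|v|\big(|v|-a-E|Y|\big),\qquad v\cdot u_\nu=E[(v\cdot x)\xi^\nu]\ge a-E|Y| .$$

Therefore $\big|v-|v|u_\nu\big|^2=2|v|(|v|-v\cdot u_\nu)\le2\Delta+4|v|E|Y|$, and the claim follows. □

In particular, adding $w$ to $z$ changes each of $m^\mu$, $\tilde m^\mu$ and $\kappa^\mu$ by at most $\ell\|w\|_*\le\ell|w|$.

**Proof of Theorem 2.3:** Let $A_\delta$ be the set of $\delta$-mixtures, and let $\varepsilon\le\delta/(4\ell)$. Suppose that the cell of $v$ contains a point of $A_\delta$, with index $\nu$. Then $|\tilde m^\nu(v)|\ge\delta/2$.

The second expression in the definition of a mixture vanishes on the line $\mathbb Ru_\nu$, and it changes by at most $2\ell\|w\|_*$ when $w$ is added. So $v$ has distance at least $\delta/(4\ell)$ from this line. Lemma 3.7 gives $\Delta(\lambda_v)\ge c_1$, with $c_1>0$ independent of $\eta$. By (13) and (14) there is $c_2>0$ such that w.h.p.

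$$\mathcal I(A_\delta)\le\mathcal I(\mathbb R^M)-c_2 .$$

For $\beta=\infty$ this gives the assertion on energies. For $\beta<\infty$, suppose that $z_N(\sigma)\in A_{2\delta}$. Then $A_\delta-z_N(\sigma)$ contains the set $\{\|w\|_*\le\delta/(2\ell)\}$, whose $\gamma$-measure tends to one. Hence $\varrho(z_N\in A_{2\delta})\le2e^{-\beta c_2N}$. Since $\delta$ was arbitrary, the theorem follows. □

**Proof of Theorem 2.4:** A cell that meets $\mathcal K_\nu$ has a center with $|v|\ge r_0-\varepsilon$. By (13) and the continuity of $\Theta$, we get $\max_\nu\mathcal I(\mathcal K_\nu)\le\Theta^*+o(1)$ in probability. On the cell of $ru_\nu$ we have $|\kappa^\nu-r|\le\ell\varepsilon$. Applying (14) with $r=r_0$ proves part 2.

In part 1 the maximum $\Theta^*$ is attained at some $r>r_0$. So (14) gives $\min_\nu\mathcal I(\mathcal K_\nu)\ge\Theta^*-o(1)$ in probability. It remains to bound the wall.

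Choose $d\in(0,r_0/4)$ such that $\Theta\le\Theta^*-d$ on $[r_0-3d,r_0+3d]$, and let $\ell\varepsilon\le d$. Suppose that the cell of $v$ meets $\mathcal W_\nu(d)$. Then $|\kappa^\nu(v)-r_0|\le2d$, so $|v|\ge r_0-2d$ and $\tilde m^\nu(v)\ge r_0/2$. There are two cases.

- If $|v|\le r_0+3d$, then $\Theta(|v|)\le\Theta^*-d$.
- If $|v|>r_0+3d$, then $\Theta(|v|)\le\Theta^*$ and $\kappa^\nu(|v|u_\nu)-\kappa^\nu(v)\ge d$. Thus $\big|v-|v|u_\nu\big|\ge d/\ell$, and Lemma 3.7 bounds $\Delta(\lambda_v)$ below by a constant $c_1>0$ independent of $\eta$.

By (13), $\mathcal I(\mathcal W_\nu(d))\le\Theta^*-c_2+3\eta$ for all $\nu$, where $c_2=\min(1,d,cc_1^2)$. Part 1 follows with $\delta=c_2/2$.

For part 3 we use a Gaussian comparison, as is done for the standard model in [St24]. The choice $\sigma\equiv1$ gives $\Theta(1)\ge(1+\alpha)/2$.

For an upper bound, compare the process $y\cdot\sum_i\sigma_ig_i$ with $\sigma\cdot g'+\sqrt N\,y\cdot g''$, where $g'$ and $g''$ are independent standard Gaussian vectors. The second process has larger increments. The Sudakov–Fernique inequality gives, with $Z$ standard normal,

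$$E\max_{|y|=1}\frac1N\sum_i|r_0+t\,y\cdot g_i|\le E|r_0+tZ|+t\sqrt{M/N}.$$

By concentration, as in the proof of Proposition 3.6, the expectation and the maximum over $t$ can be interchanged in the limit. Since $E|r_0+tZ|=r_0+2E(tZ-r_0)_+$, we obtain

$$\Theta(r_0)-\Theta(1)\le\max_{t\ge0}k(t)-\frac{(1-r_0)^2}2,\qquad k(t)=2E(tZ-r_0)_+-\frac{(t-\sqrt\alpha)^2}2 .$$

The maximum is attained at some $t\ge\sqrt\alpha$. The substitution $t=\sqrt\alpha+s$ shows that it increases with $\alpha$. So let $\alpha=1/8$ and $r_0=0.93$.

With $\varphi$ the standard normal density and $y=r_0/t$,

$$k'(t)=2\varphi(y)-t+\sqrt\alpha,\qquad k''(t)=\frac{2y^3\varphi(y)}{r_0}-1\le\frac{0.926}{0.93}-1<0 .$$

At $t=0.465$ we have $y=2$. The values $\varphi(2)=0.053990\ldots$ and $P(Z>2)=0.022750\ldots$ give $k(0.465)<0.0017$ and $-0.0035<k'(0.465)<0$. By concavity, for all $t\ge\sqrt\alpha$,

$$k(t)\le0.0017+0.0035\cdot0.112<0.0021<0.00245=\frac{(1-r_0)^2}2 .$$

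Hence $\Theta(0.93)<\Theta(1)$. □

**Proof of Proposition 2.5:** Let $\beta=\infty$. By (4), a maximizer $z$ of $S(z)-|z|^2/2$ on $\mathcal K_\nu$ lies in the interior of $\mathcal K_\nu$. Choose $\sigma^\nu$ with $\sigma_i^\nu\,z\cdot x_i=|z\cdot x_i|$ for all $i$. The function $z'\mapsto z'\cdot z_N(\sigma^\nu)-|z'|^2/2$ lies below $S(z')-|z'|^2/2$ and touches it at $z$. It therefore has a local maximum at $z$, which forces $z=z_N(\sigma^\nu)$.

No $z\cdot x_i$ vanishes, since otherwise both choices of $\sigma_i^\nu$ would give the same $z_N$. So $\sigma^\nu$ is a fixed point, and $-H_N(\sigma^\nu)/N=\mathcal I(\mathcal K_\nu)$. Configurations in the wall have $-H_N(\sigma)/N\le\mathcal I(\mathcal W_\nu(\delta))$, and the claim follows from (4).

Let $\beta<\infty$ and put $\mathcal Q(A)=\sum_\sigma\varrho(\sigma)\gamma(A-z_N(\sigma))$. Then (4) reads $\mathcal Q(\mathcal W_\nu(\delta))\le e^{-\beta\delta N}\mathcal Q(\mathcal K_\nu)$. The function $\kappa^\nu$ is $\ell$-Lipschitz and depends only on the projection onto the span of $u_\nu$ and $\tilde u_\nu$. We work in this space of dimension at most two. For large $N$,

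$$\varrho\big(z_N\in\mathcal W_\nu(\delta/2)\big)\le2\mathcal Q(\mathcal W_\nu(\delta)).$$

If $z_N(\sigma)\notin\mathcal K_\nu$, let $z^*$ be the nearest point of the convex set $\mathcal K_\nu$, so that $\kappa^\nu(z^*)=r_0$. Consider the Gaussian density centered at $z_N(\sigma)$ and restricted to $\mathcal K_\nu$. Along each ray from $z^*$ it equals $e^{-\beta N|z-z^*|^2/2}$ times a nonincreasing function. So at least half of its mass lies within $O(N^{-1/2})$ of $z^*$, and hence in the wall. It follows that

$$\mathcal Q(\mathcal K_\nu)\le\varrho(z_N\in\mathcal K_\nu)+2\mathcal Q(\mathcal W_\nu(\delta)).$$

These three inequalities give the claim. □

**Proof of Proposition 2.1:** For part 1 put $a=2p-1$, $y_1=\xi^1$ and $y_\mu=(\xi^\mu-a\xi^{\mu-1})/\sqrt{1-a^2}$. These are the normalized innovations used in [Lö99]. They are martingale differences of conditional variance one, so $y$ is an orthogonal image of $x$.

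The off-diagonal part of $y\cdot Ay$ has second moment $4\sum_{\mu<\nu}A_{\mu\nu}^2\le2M$. The squares $y_\mu^2$ are independent, with variance at most $1/(p(1-p))$. Hence

$$\omega_N\le\sqrt{2/M}+\big(Mp(1-p)\big)^{-1/2}.$$

For fixed $p$, condition (E) follows from the Markov property.

For part 2, note that (E) passes to marginals. We first show that

$$\sup_{\|B\|\le1}E\big|\xi\cdot B\xi-E\,\xi\cdot B\xi\big|=o(M). \tag{15}$$

Replace each $\xi^\mu$ by its conditional expectation given the i.i.d. variables within distance $k$ of $\mu$. This changes the quadratic form by at most $\varepsilon_kM$ in mean, where $\varepsilon_k\to0$.

Let $y$ be the centered version of the new field, which is bounded and has finite range of dependence. The part of the form that is linear in $y$ has variance $O_k(M)$. The covariance of $y_\mu y_\nu$ and $y_{\mu'}y_{\nu'}$ vanishes unless the two pairs can be matched at distances at most $6k$. So the quadratic part has variance $O_k(\|B\|_{HS}^2)=O_k(M)$. This proves (15).

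By Lemma 3.7, $\operatorname{tr}G\le\ell^2M$. The spectral projection $\Pi$ of $G$ onto $(L,\infty)$ thus has rank at most $\ell^2M/L$. Replacing $x$ by $(\mathrm{Id}-\Pi)x$ changes $x\cdot Ax$ by at most $2\ell M/\sqrt L$ in mean. The result is a form $\xi\cdot B\xi$ with $\|B\|\le L$. Apply (15) and let $L\to\infty$. □

**Remark 3.8** Condition (Q) cannot be replaced by decay of the two-point correlations alone. Let $\xi$ be a uniformly chosen row of a Hadamard matrix, so that $C=\mathrm{Id}$. If the rows occur with multiplicities $n_k$, then

$$-\frac{\min H_N}N=\frac M{2N^2}\sum_kn_k^2\to\frac{1+\alpha}2 .$$

In the standard model a greedy choice of the spins gives at least $\alpha/2+c\sqrt\alpha$, with an absolute $c>0$. This is larger for large $\alpha$.

**Remark 3.9** In (4) the barrier is measured from the bottom of the valley, and the wall is adapted to $G$. Newman's notion, which is the one used in [Lö99], measures the barrier from the pattern itself and uses Hamming spheres. We make no claim that this other capacity is independent of the source. Also, part 2 of Theorem 2.4 excludes valleys of the form (4), not all local minima of $H_N$. Finally, we have not computed the common critical load. That is now a question about the single function $\Theta$, for which the replica method predicts $\alpha\approx0.138$ at zero temperature.
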